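\documentclass[a4paper,12pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\NP}{\mathtt{NP}}
\newcommand{\PPAD}{\mathtt{PPAD}}
\newcommand{\SAT}{\textsc{3-SAT}}
\newcommand{\PBG}{\textsc{Planar Bimatrix Game}}
\newcommand{\Gin}{G_{\mathrm{in}}}
\tikzset{col/.style={draw,circle,inner sep=1pt,minimum size=5.5mm,font=\scriptsize},
row/.style={draw,rectangle,inner sep=2pt,minimum size=3mm,font=\scriptsize}}

\title{A Dichotomy for Computing Uniform Nash Equilibria on Almost Win-Lose Planar Bimatrix Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every planar win-lose bimatrix game has a uniform Nash equilibrium (Addario-Berry et al., 2007). Deciding existence is $\NP$-complete for planar games in which one player has two positive payoff values (Ishizuka and Kamiyama, 2022), but the known reduction uses many payoffs that grow with the instance. How far from win-lose must a planar game be for the problem to become hard?
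Fix $k\ge1$ and a positive rational $\lambda\ne1$, and consider planar games whose payoffs are $0$ or $1$ except for at most $k$ entries of one matrix, which equal $\lambda$. We prove that the problem is solvable in polynomial time if $k=1$ and $\lambda$ is not an integer, and that it is $\NP$-complete in every other case, even for bounded degree. In particular, a single payoff equal to $2$ suffices for hardness. For $N$ pure strategies, the hard cases can be solved in time $2^{O(\sqrt N)}$, and not in time $2^{o(\sqrt N)}$ unless the Exponential Time Hypothesis fails.
\end{abstract}

\section{Introduction}

Restricting the payoffs of a game is a natural way to look for tractable equilibrium problems. Finding a Nash equilibrium of a bimatrix game is $\PPAD$-complete \cite{CDT09}, and it remains so for \emph{win-lose} games, whose payoffs are $0$ or $1$ \cite{AKV05}. Sparsity helps only a little. Win-lose games with at most two nonzero entries in each row and column of each matrix can be solved efficiently \cite{CLR06}, while three entries give $\PPAD$-hardness \cite{BFGS26}.

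This paper is about \emph{uniform} Nash equilibria, in which each player gives the same probability to all strategies in her support. They need not exist, and Bonifaci et al.\ \cite{BIL08} proved that deciding their existence in a win-lose game is $\NP$-complete; see \cite{BM21} for related decision problems. The picture changes when the bipartite digraph of the nonzero payoffs is planar. Addario-Berry et al.\ \cite{AOV07} showed that a planar win-lose game always has a uniform Nash equilibrium, and that one can be found in polynomial time. Datta and Krishnamurthy \cite{DK10} extended this to $K_{3,3}$-minor-free games and to a subclass of the $K_5$-minor-free games.

The work closest to ours is that of Ishizuka and Kamiyama \cite{IK22}, who showed that planarity alone is not enough. The existence problem is $\NP$-complete for planar games in which the row player has one positive payoff value and the column player has two. For a formula with $n$ variables and $m$ clauses, their two values are $1$ and $m+n$. The larger value occurs in every gadget, and the degrees are unbounded. To our knowledge, hardness on planar games was not known for any fixed set of payoff values.

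\subsection{Our Results}

We locate the boundary between \cite{AOV07} and \cite{IK22} by fixing both the number and the value of the payoffs that violate the win-lose condition. Suppose that at most $k$ entries of the column player's matrix equal a fixed positive rational $\lambda\neq1$, and that all other payoffs are $0$ or $1$. Our main result, Theorem~\ref{thm:main}, classifies the existence problem on planar games as follows.

\begin{center}
\begin{tabular}{c|cc}
 & $\lambda\in\{2,3,4,\dots\}$ & $\lambda$ not an integer\\ \hline
$k=0$ & always yes \cite{AOV07} & always yes \cite{AOV07}\\
$k=1$ & $\NP$-complete & polynomial time\\
$k\ge2$ & $\NP$-complete & $\NP$-complete
\end{tabular}
\end{center}

\noindent Each of the three hard cases is a special case of the problem in \cite{IK22}, and each is hard for bounded degree. We also obtain the following results.
\begin{enumerate}[label=(\arabic*)]
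\item If each player has a fixed finite set of positive rational payoff values, the planar problem is $\NP$-complete unless both sets are singletons (Corollary~\ref{cor:sets}).
\item Planar games with $N$ pure strategies and a fixed number of payoff values can be solved in time $2^{O(\sqrt N)}$, up to a polynomial factor in the input length (Theorem~\ref{thm:upper}). Under the Exponential Time Hypothesis, the order of the exponent is optimal in every hard case of the table.
\item The problem is $\NP$-complete for win-lose games whose graph is $K_5$-minor-free and can be drawn with one crossing (Theorem~\ref{thm:cross}).
\end{enumerate}

\paragraph{Technical Overview}
We use the graph-theoretical description of uniform equilibria from \cite{BIL08,IK22}, and we keep the outline of their reductions: clauses request literals, and complementary requests exclude each other. Our way of swapping two requests adapts the idea of the crossing gadget of \cite{IK22}, which merges two paths and forbids the wrong exit. The new point is that the whole formula is encoded in an acyclic planar digraph with unit weights and bounded degree. The exceptional payoffs are needed only in a piece of constant size that leads from its sink back to its source.

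The polynomial-time algorithm builds on the undominated cycles of \cite{AOV07}. We show that, with one non-integer payoff, a planar game that has a uniform equilibrium has one that is pure or supported on such a cycle. We find it by cutting the digraph along sets of at most three vertices. A decomposition along separating pairs was used for win-lose games in \cite{DK10}.

\section{Preliminaries}

\subsection{Bimatrix Games}

A bimatrix game consists of finite sets $R$ and $C$ of pure strategies and two non-negative rational matrices $M_R,M_C$ indexed by $R\times C$. We put $N=|R|+|C|$. A pair of mixed strategies is a Nash equilibrium if each is a best response to the other. It is \emph{uniform} if each is the uniform distribution on its support.

A \emph{$(k,\lambda)$-game} is a game in which all entries of $M_R$ and $M_C$ are $0$ or $1$, except for at most $k$ entries of $M_C$ that equal $\lambda$. A game is \emph{$2$-sparse} if every row and every column of each matrix has at most two nonzero entries.

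\subsection{Edge-Weighted Digraphs Induced by Bimatrix Games}

The digraph $G$ of a game has vertex set $R\sqcup C$. We call $R$ and $C$ its \emph{sides}, and their elements \emph{rows} and \emph{columns}. Put $w(r,c)=M_R(r,c)$ and $w(c,r)=M_C(r,c)$. There is an arc $(u,v)$ of weight $w(u,v)$ whenever $w(u,v)>0$. Every bipartite digraph with positive rational weights arises from a game in this way. Planarity, crossings and minors refer to the underlying simple graph. The \emph{degree} of a vertex is its in-degree plus its out-degree. A game is $2$-sparse exactly when all in-degrees and out-degrees are at most two. All cycles in this paper are directed.

For a vertex set $S$, let $\sigma_S(v)$ be the total weight of the arcs from $v$ into $S$. We call $S$ an \emph{equilibrium set} with \emph{values} $(\alpha,\beta)$ if it meets both sides and
\begin{equation}\label{eq:eq}
\sigma_S(v)\le\alpha\ \ (v\in R),\qquad \sigma_S(v)\le\beta\ \ (v\in C),\qquad\text{with equality for } v\in S.
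\end{equation}
In the terminology of \cite{BIL08,IK22}, $G[S]$ is an undominated $(\alpha,\beta)$ out-regular subgraph. We allow the values to be zero.

\begin{lemma}[cf.\ \cite{BIL08,IK22}]\label{lem:basic}
The supports of the uniform Nash equilibria are exactly the equilibrium sets. If every vertex has an in-neighbor, then every equilibrium set has positive values and contains a cycle.
\end{lemma}
\begin{proof}
Against the uniform distribution on $S\cap C$, a row $r$ earns $\sigma_S(r)/|S\cap C|$, and similarly for columns. So \eqref{eq:eq} is the best-response condition. If a vertex of $S\cap C$ has an in-neighbor $r$, then $\alpha\ge\sigma_S(r)>0$, and likewise $\beta>0$. Then every vertex of $S$ has an out-neighbor in $S$.
\end{proof}

A cycle is \emph{undominated} if no vertex, on or off the cycle, has two out-neighbors on it. In a win-lose game, its vertices form an equilibrium set with values $(1,1)$.

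\subsection{Computational Complexity}

The Exponential Time Hypothesis (ETH) implies that \SAT{} with $m$ clauses cannot be solved in time $2^{o(m)}$ \cite{IPZ01}. We study the following problem, which belongs to $\NP$ by Lemma~\ref{lem:basic}.

\begin{definition}
$(k,\lambda)$-\PBG

\noindent\textbf{Input:} a planar $(k,\lambda)$-game.

\noindent\textbf{Task:} decide whether it has a uniform Nash equilibrium.
\end{definition}

\section{On the Complexity of Planar $(k,\lambda)$-Games}

\begin{theorem}\label{thm:main}
Fix an integer $k\ge1$ and a positive rational $\lambda\ne1$.
\begin{enumerate}[label=(\roman*)]
\item If $k=1$ and $\lambda$ is not an integer, then $(k,\lambda)$-\PBG{} is solvable in polynomial time.
\item Otherwise it is $\NP$-complete, and under ETH it cannot be solved in time $2^{o(\sqrt N)}$. For $k\ge2$, this holds for maximum degree four. For $k=1$, it holds for maximum degree at most $3\lambda-2$, and for $2$-sparse games when $\lambda=2$.
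\end{enumerate}
\end{theorem}

The theorem follows from the next two lemmas, which we prove in Sections~\ref{sec:hard} and~\ref{sec:easy}.

\begin{lemma}\label{lem:hard}
For each of the following classes, a $3$-CNF formula with $m$ clauses can be transformed in polynomial time into a game of that class with $N=O(m^2)$ that has a uniform Nash equilibrium if and only if the formula is satisfiable:
\begin{enumerate}[label=(\alph*)]
\item planar $(1,\lambda)$-games of maximum degree at most $3\lambda-2$, for a fixed integer $\lambda\ge2$; these games are $2$-sparse when $\lambda=2$;
\item planar $(2,\lambda)$-games of maximum degree four, for a fixed positive rational $\lambda\ne1$;
\item $2$-sparse win-lose games that are $K_5$-minor-free and have a drawing with at most one crossing.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:easy}
Let $\lambda>0$ be a rational that is not an integer. Given a planar $(1,\lambda)$-game, one can find a uniform Nash equilibrium, or decide that there is none, in polynomial time.
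\end{lemma}

\begin{corollary}\label{cor:sets}
Fix non-empty finite sets $\mathcal A,\mathcal B$ of positive rationals, and consider planar games whose matrices $M_R$ and $M_C$ have entries in $\mathcal A\cup\{0\}$ and $\mathcal B\cup\{0\}$, respectively. If $|\mathcal A|=|\mathcal B|=1$, a uniform Nash equilibrium always exists. Otherwise, deciding existence is $\NP$-complete, even for maximum degree four.
\end{corollary}
\begin{proof}
Multiplying a matrix by a positive number preserves the equilibria, so the first case is \cite{AOV07}. In the second case, after exchanging the players if necessary, take $a\in\mathcal A$ and distinct $b,b'\in\mathcal B$. Apply Lemma~\ref{lem:hard}(b) with $\lambda=b'/b$, and multiply the two matrices by $a$ and $b$.
\end{proof}

The next theorem, proved in Section~\ref{sec:upper}, matches the lower bound in Theorem~\ref{thm:main}. It needs no bound on the degrees.

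\begin{theorem}\label{thm:upper}
Fix $\rho\ge1$. For planar games in which each matrix has at most $\rho$ distinct positive entries, the existence of a uniform Nash equilibrium can be decided in time $2^{O(\sqrt N)}$ times a polynomial in the input length.
\end{theorem}

Finally, Lemma~\ref{lem:hard}(c) shows that one crossing can replace the exceptional payoffs.

\begin{theorem}\label{thm:cross}
Deciding the existence of a uniform Nash equilibrium is $\NP$-complete for $2$-sparse win-lose games that are $K_5$-minor-free and have a drawing with at most one crossing.
\end{theorem}

\section{Proof of Lemma~\ref{lem:hard}}\label{sec:hard}

Fix an integer $q\ge2$. We take $q=\lambda$ in part (a), and $q=2$ in parts (b) and (c). We first express the formula as a network of gates without crossings. We then turn the network into an acyclic planar digraph with unit weights, and finally join its sink to its source.

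\subsection{Reduction from \SAT{} to Networks}

A \emph{network} starts with an ordered list of wires, its inputs, and applies a sequence of gates. Each gate removes some consecutive wires from the list and puts new wires in their place. The final list consists of the outputs. A labeling of the wires by $0$ and $1$ is \emph{valid} if it satisfies the constraint of every gate. We use the same letter for a wire and its label. The gates are as follows.

\begin{center}
\begin{tabular}{llll}
gate & inputs & outputs & constraint\\ \hline
split & $a$ & $b,c$ & $a\le b,\ a\le c$\\
merge & $a,b$ & $c$ & $a\le c,\ b\le c$\\
exclusion & $a,b$ & $c,d$ & $a\le c,\ b\le d,\ c+d\le1$\\
choice & $a$ & $b_1,c_1,\dots,b_q,c_q$ & $a\le b_i+c_i\le1$ for all $i$\\ \hline
start & none & $a$ & $a=1$\\
stop & $a$ & none & none
\end{tabular}
\end{center}

\noindent The first four gates are \emph{basic}. Every constraint remains true when an input label is lowered.

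\begin{lemma}\label{lem:net}
From a $3$-CNF formula $\phi$ with $m$ clauses, one can construct in polynomial time a network with $O(m^2)$ gates, no inputs and no outputs, which has a valid labeling if and only if $\phi$ is satisfiable.
\end{lemma}
\begin{proof}
Apply a choice gate and stop all its outputs except $b_1,c_1$. Then do the same with $c_1$ as the input. The result has one input and three outputs, and we call it a \emph{fork}. Input $1$ forces some output to be $1$, and it allows each of the three unit vectors as the output. Input $0$ allows the zero vector.

Next we build a \emph{swap} with inputs $(a,b)$ and outputs $(b',a')$. Split both inputs to get $(a_1,a_2,b_1,b_2)$. Merge $a_2$ with $b_1$ and apply a fork to the result, which gives the list $(a_1,f_1,f_2,f_3,b_2)$. Apply exclusions to $(a_1,f_1)$ and to $(f_3,b_2)$. Stop the first and last wires, and call the remaining ones $(f_1',f_2,f_3')$. Split $f_2$. Merge its left copy with $f_1'$ to get $b'$, and its right copy with $f_3'$ to get $a'$.

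If $a=1$, then the fork has input $1$ and $f_1=0$. So $f_2=1$ or $f_3=1$, and hence $a'=1$. Thus $a\le a'$ in every valid labeling, and symmetrically $b\le b'$. Moreover, every input has a valid labeling with $a'=a$ and $b'=b$. Indeed, for $(a,b)=(0,0),(1,0),(0,1),(1,1)$, take
\[(f_1,f_2,f_3)=(0,0,0),\ (0,0,1),\ (1,0,0),\ (0,1,0),\]
respectively, and give the outputs of the splits, merges and exclusions their least possible labels.

We may assume that each clause has three literals, with repetitions allowed. For each clause, apply a start gate and a fork, and tag the three outputs with the literals of the clause. Using $O(m^2)$ swaps, sort the $3m$ wires so that their tags appear in the order $x_1,\bar x_1,x_2,\bar x_2,\dots$. Merge the wires with equal tags. Apply an exclusion to each pair with complementary tags, and stop all wires.

In a valid labeling, each clause has a tagged wire labeled $1$, and swaps and merges pass this label on. So the literals whose merged wires are labeled $1$ meet every clause. They include no complementary pair, and hence $\phi$ is satisfiable. Conversely, given a satisfying assignment, select one true literal at the fork of each clause. Let the swaps preserve the labels, and let each later merge output the maximum of its inputs. Then a tagged wire has label $1$ only if its literal is true, so the exclusions can be satisfied.
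\end{proof}

Start and stop gates would create additional sources and sinks, so we remove them.

\begin{lemma}\label{lem:guard}
From $\phi$, one can construct in polynomial time a network of $O(m^2)$ basic gates with one input $s$ and one output $t$, which has a valid labeling with $s=1$ if and only if $\phi$ is satisfiable.
\end{lemma}
\begin{proof}
We first build a \emph{shift}, which turns $(a,h)$ into $(h',a')$. Apply a choice gate to $h$. Then apply exclusions to the $q$ consecutive pairs
\[(a,b_1),\ (c_1,b_2),\ \dots,\ (c_{q-1},b_q).\]
Merge their $2q$ outputs into one wire $h'$, and let $a'=c_q$.

Suppose that $h=1$. Then $b_i+c_i=1$ for all $i$. Both $b_1$ and $c_1$ enter exclusions, so $h'=1$. If also $a=1$, we obtain successively $b_1=0$, $c_1=1$, $b_2=0,\dots,c_q=1$. Thus $a\le a'$. Furthermore, setting $c_i=a$ and $b_i=1-a$ for all $i$ gives a valid labeling with $a'=a$.

We now simulate the network of Lemma~\ref{lem:net}, keeping one additional wire, a \emph{guard}, between any two adjacent wires and at both ends of the list. The empty list is represented by a single guard. The initial guard is $s$ and the final guard is $t$.
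\begin{itemize}
\item For a start gate, split the guard at its position into three wires. The middle one is the new wire.
\item For a stop gate, merge the wire and its two guards into one guard.
\item For a basic gate with two inputs, first shift the guard between them past the left input, and merge it with the guard there. Then, for any basic gate, apply the gate itself, with outputs $o_1,\dots,o_j$. For $i=1,\dots,j-1$, split the guard to the right of $o_j$ and shift its left copy past $o_j,\dots,o_{i+1}$.
\end{itemize}
Since $q$ is fixed, each gate is replaced by $O(1)$ basic gates.

A valid labeling of the old network extends to the new one: label all guards $1$ and let the shifts preserve the labels. Conversely, take a valid labeling of the new network with $s=1$. By induction, all guards have label $1$, and so does every wire that simulates the output of a start gate. Each old wire is represented by a sequence of new wires linked by shifts, and the labels along this sequence do not decrease. Give the old wire the label of the first of them. This keeps the output labels of each simulated gate and can only lower its input labels, so the labeling is valid.
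\end{proof}

\subsection{Embedding into the Plane with Unit Weights}

We turn the network of Lemma~\ref{lem:guard} into a bipartite digraph $D$ in which every arc has weight $1$. Each wire becomes a column. The notation $a\Rightarrow_j b$ means that we add $j$ new rows, each with an arc from $a$ and an arc to $b$. The gates become the following gadgets; see Figure~\ref{fig:gadgets}.
\begin{itemize}
\item \emph{Split:} $a\Rightarrow_{q-1}b$ and $a\Rightarrow_1c$.
\item \emph{Merge:} a new column $g$, with $a\Rightarrow_{q-1}g$, $b\Rightarrow_{q-1}g$ and $g\Rightarrow_q c$. We also add an arc from $a$ to the leftmost, and an arc from $b$ to the rightmost, of the $q$ rows between $g$ and $c$.
\item \emph{Exclusion:} $a\Rightarrow_{q-1}c$, $b\Rightarrow_{q-1}d$, and a new row $r$ with arcs $(a,r)$, $(b,r)$, $(r,c)$, $(r,d)$.
\item \emph{Choice:} new rows $r_1,\dots,r_q$ with arcs $(a,r_i)$, $(r_i,b_i)$, $(r_i,c_i)$.
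\end{itemize}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth]
\begin{scope}
\node[col](a)at(0,0){$a$};
\node[row](r1)at(-.6,-1.2){};\node[row](r2)at(.6,-1.2){};
\node[col](b)at(-.6,-2.4){$b$};\node[col](c)at(.6,-2.4){$c$};
\foreach \f/\t in {a/r1,a/r2,r1/b,r2/c}\draw[->](\f)--(\t);
\node at(0,-3.1){split};
\end{scope}
\begin{scope}[xshift=3.3cm]
\node[col](a)at(-1.2,0){$a$};\node[col](b)at(1.2,0){$b$};
\node[row](r1)at(-.5,-.6){};\node[row](r2)at(.5,-.6){};
\node[col](g)at(0,-1.25){$g$};
\node[row](r3)at(-1.2,-1.8){};\node[row](r4)at(1.2,-1.8){};
\node[col](c)at(0,-2.4){$c$};
\foreach \f/\t in {a/r1,b/r2,r1/g,r2/g,g/r3,g/r4,a/r3,b/r4,r3/c,r4/c}\draw[->](\f)--(\t);
\node at(0,-3.1){merge};
\end{scope}
\begin{scope}[xshift=7cm]
\node[col](a)at(-1,0){$a$};\node[col](b)at(1,0){$b$};
\node[row](r1)at(-1,-1.2){};\node[row](r)at(0,-1.2){$r$};\node[row](r2)at(1,-1.2){};
\node[col](c)at(-1,-2.4){$c$};\node[col](d)at(1,-2.4){$d$};
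\foreach \f/\t in {a/r1,b/r2,a/r,b/r,r1/c,r2/d,r/c,r/d}\draw[->](\f)--(\t);
\node at(0,-3.1){exclusion};
\end{scope}
\begin{scope}[xshift=10.7cm]
\node[col](a)at(0,0){$a$};
\node[row](r1)at(-.8,-1.2){$r_1$};\node[row](r2)at(.8,-1.2){$r_2$};
\node[col](b1)at(-1.2,-2.4){$b_1$};\node[col](c1)at(-.4,-2.4){$c_1$};
\node[col](b2)at(.4,-2.4){$b_2$};\node[col](c2)at(1.2,-2.4){$c_2$};
\foreach \f/\t in {a/r1,a/r2,r1/b1,r1/c1,r2/b2,r2/c2}\draw[->](\f)--(\t);
\node at(0,-3.1){choice};
\end{scope}
\end{tikzpicture}
\caption{The gadgets for $q=2$. Circles are columns and squares are rows.}
\label{fig:gadgets}
\end{figure}

Each gadget can be drawn without crossings, with its inputs in order at the top, its outputs in order at the bottom, and all arcs going down. For $q>2$, the additional paths of length two are drawn parallel to those in the figure, and the choice gadget gets further branches. Stacking the gadgets gives the following facts.
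\begin{enumerate}[label=(D\arabic*)]
\item $D$ is acyclic and planar, and it has $O(m^2)$ vertices. Its only source is $s$, its only sink is $t$, and both lie on the outer face.
\item Every column other than $t$ has out-degree exactly $q$, and every column has in-degree at most $2q-2$. Every row has in-degree and out-degree at most two.
\end{enumerate}

Call $S\subseteq V(D)$ \emph{consistent} if every row has at most one out-neighbor in $S$, every row of $S$ has exactly one, and every column of $S$ has all its out-neighbors in $S$. By (D2), this says that \eqref{eq:eq} holds with $(\alpha,\beta)=(1,q)$ at every vertex of $D$ other than $t$.

\begin{lemma}\label{lem:cons}
The formula $\phi$ is satisfiable if and only if $D$ has a consistent set containing $s$. Every such set contains $t$.
\end{lemma}
\begin{proof}
Let $S$ be consistent with $s\in S$, and label a wire $1$ if it belongs to $S$. If $a\in S$ has an arc to a row whose only out-neighbor is $b$, then $b\in S$. This gives the constraints of splits and merges, and the first two constraints of exclusions. The row $r$ gives $c+d\le1$, and the rows $r_i$ give the constraints of choices. So the labeling is valid, and Lemma~\ref{lem:guard} applies. Every vertex of $S$ other than $t$ has an out-neighbor in $S$, so $t\in S$ by (D1).

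Conversely, take a valid labeling with $s=1$. Put into $S$ the wires labeled $1$, and the column $g$ of each merge whose output is labeled $1$. Then add every row that has an out-neighbor among these columns. The constraints $c+d\le1$ and $b_i+c_i\le1$ show that no row has two out-neighbors in $S$. The other constraints show that, for each column of $S$, every out-neighbor of that column has an out-neighbor in $S$, and was therefore added. So $S$ is consistent.
\end{proof}

\subsection{Joining the Sink to the Source}

In each part we obtain $G$ from $D$ by adding $O(1)$ vertices and arcs. The new arcs leave $D$ only at $t$ and enter $D$ only at $s$. They have weight $1$ unless stated otherwise. Every vertex of $G$ will have an in-neighbor, so every equilibrium set has positive values and contains a cycle. By Lemma~\ref{lem:cons}, it suffices to prove two statements:
\begin{itemize}
\item every equilibrium set of $G$ contains $s$ and has values $(1,q)$;
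\item every consistent set containing $s$ and $t$ can be extended by new vertices so that \eqref{eq:eq} holds with values $(1,q)$ at $t$ and at all new vertices.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:hard}(a)]
Add a row $y$, an arc $(t,y)$ of weight $\lambda=q$, and an arc $(y,s)$. Planarity and the degree bounds follow from (D1) and (D2). Every cycle passes through $t,y,s$. So an equilibrium set $S$ contains these vertices, and $\alpha=\sigma_S(y)=1$ and $\beta=\sigma_S(t)=q$. A consistent set is extended by adding $y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}(b)]
Let $p_0=t$ and $p_4=s$, and add columns $p_1,p_2,p_3$. Draw $p_0,\dots,p_4$ on a line. On each side of the line, place one copy of the following structure, shown in Figure~\ref{fig:return}. It has rows $u_0,u_1,u_2,u_3,y,y'$, columns $x,d_{12},d_{23},d_{13}$, and the arcs
\begin{itemize}
\item $(p_j,u_j)$ and $(u_j,p_{j+1})$ for $0\le j\le3$;
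\item $(d_{ij},u_i)$ and $(d_{ij},u_j)$ for $1\le i<j\le3$;
\item $(u_0,x)$, $(x,y)$, $(y,d_{13})$, $(d_{13},y')$, $(y',d_{12})$ and $(y',d_{23})$.
\end{itemize}
The two copies of $(x,y)$ have weight $\lambda$. The added piece is acyclic and planar, with $t$ and $s$ on its outer face. Hence $G$ is a planar $(2,\lambda)$-game, and its maximum degree is four.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth]
\node[col](p0)at(0,0){$t$};\node[col](p1)at(2,0){$p_1$};\node[col](p2)at(4,0){$p_2$};
\node[col](p3)at(6,0){$p_3$};\node[col](p4)at(8,0){$s$};
\node[row](u0)at(1,.7){$u_0$};\node[row](u1)at(3,.7){$u_1$};
\node[row](u2)at(5,.7){$u_2$};\node[row](u3)at(7,.7){$u_3$};
\node[col](da)at(4,1.5){$d_{12}$};\node[col](db)at(6,1.5){$d_{23}$};
\node[row](yy)at(5,2.2){$y'$};\node[col](dc)at(5,3.2){$d_{13}$};
\node[col](x)at(1,1.9){$x$};\node[row](y)at(1,3.2){$y$};
\foreach \f/\t in {p0/u0,u0/p1,p1/u1,u1/p2,p2/u2,u2/p3,p3/u3,u3/p4,da/u1,da/u2,db/u2,db/u3,yy/da,yy/db,dc/yy,y/dc,u0/x}\draw[->](\f)--(\t);
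\draw[->,dashed,thick](x)--node[left]{$\lambda$}(y);
\draw[->](dc)to[out=200,in=100](u1);
\draw[->](dc)to[out=-20,in=80](u3);
\end{tikzpicture}
\caption{One half of the piece added in part (b). The other half is its mirror image in the line through $t,p_1,p_2,p_3,s$.}
\label{fig:return}
\end{figure}

Let $S$ be an equilibrium set. A cycle in $S$ includes a path from $t$ to $s$ through the added piece. This path enters $s$ from a copy of $u_3$, which has only one out-arc, so $\alpha=1$. Also $\beta=\sigma_S(t)\in\{1,2\}$.

Suppose that $\beta=1$. Since $\sigma_S(x)\in\{0,\lambda\}$, neither copy of $x$ is in $S$. The path therefore passes through a copy of each of $u_1,u_2,u_3$. Two of these, say $u_i$ and $u_j$ with $i<j$, lie on the same side of the line. The column $d_{ij}$ on that side has $\sigma_S(d_{ij})\ge2$, a contradiction. Hence $\beta=2$.

To extend a consistent set, add $p_1,p_2,p_3$ and both copies of $u_0,\dots,u_3$. For the resulting set $S$, the function $\sigma_S$ equals $2$ on $p_0,\dots,p_3$ and on every $d_{ij}$. It equals $1$ on every $u_j$, and $0$ on the copies of $x,y,y'$.
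\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}(c)]
We use an orientation of $K_{3,3}$ with no undominated cycle; such an example is given in \cite{AOV07}. Let $p_3=t$, and add columns $p_1,p_2$ and rows $u_1,u_2,u_3$. Add the arcs $(p_i,u_j)$ for all $i\ne j$, and the arcs $(u_1,p_1)$, $(u_2,p_2)$, $(u_3,s)$. The game is win-lose and $2$-sparse.

The underlying graph is $K_{3,3}$ with the edge $u_3p_3$ replaced by a planar graph that has $u_3$ and $p_3$ on its outer face. We can draw $K_{3,3}$ with one crossing that does not involve this edge, so $G$ has a drawing with one crossing. Also, $G$ is a subgraph of a planar graph and $K_{3,3}$ glued along an edge. Neither has a $K_5$ minor and $K_5$ is $3$-connected, so $G$ has no $K_5$ minor.

Let $S$ be an equilibrium set. A cycle in $S$ contains some $u_j$, because $D$ is acyclic. Its predecessor on the cycle is some $p_i$ with $i\ne j$, and going further back we reach $u_i$. Thus $\alpha=1$. The rows $u_i,u_j$ have a common in-neighbor and all columns have out-degree two, so $\beta=2$. Since $S$ contains $u_1$ or $u_2$, it contains $p_1$ or $p_2$, hence $u_3$, and hence $s$. A consistent set is extended by adding all five new vertices.
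\end{proof}

\begin{remark}
With payoffs in $\{0,1,2\}$ and no limit on the number of entries equal to $2$, the planar problem is $\NP$-complete for maximum degree three. In part (a) with $\lambda=2$, replace each vertex $v$ of degree four by a path $v'\to v''\to v'''$. The in-arcs of $v$ enter $v'$ and its out-arcs leave $v'''$. This preserves planarity, since the arcs of $D$ go down. On the path, give weight $2$ to the arc that leaves a column and weight $1$ to the other. The vertices $t$ and $y$ still force the values $(1,2)$. Since $v'\in S$ implies $v'''\in S$, an equilibrium set gives a consistent set when $v'$ is read as $v$. Conversely, we replace each split vertex of the old equilibrium set by its whole path.
\end{remark}

\section{Proof of Lemma~\ref{lem:easy}}\label{sec:easy}

Weights play no role in the first two subsections. A \emph{plane digraph} comes with a plane drawing of its underlying simple graph, and subgraphs inherit this drawing. Let $O(G)$ be the set of vertices on the boundary of the unbounded face. We call them \emph{outer}. An outer vertex remains outer in every subgraph that contains it.

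A \emph{rooted digraph} is a pair $(G,z)$, where $G$ is a plane bipartite digraph, $z$ is an outer vertex, and every vertex other than $z$ has an in-neighbor. To \emph{prune} it is to delete, as long as possible, a vertex $u\neq z$ that has no out-neighbor other than $z$. The result is again rooted. Pruning changes neither the cycles that avoid $z$ nor whether they are undominated.

\subsection{Pockets}

\begin{definition}
A \emph{pocket} of $(G,z)$ is a triple $(v,A,P)$, where $A$ is a set of one or two out-neighbors of $v$ and $P$ is a non-empty vertex set disjoint from $A\cup\{v\}$, such that the following hold for $\Gin=G[P\cup A\cup\{v\}]$.
\begin{enumerate}[label=(P\arabic*)]
\item Every in-neighbor and out-neighbor of a vertex of $P$ lies in $\Gin$, and some vertex other than $z$ lies outside $\Gin$.
\item $P\cap O(G)=\emptyset$, $z\notin A$, and $A\cup\{v\}\subseteq O(\Gin)$.
\item No vertex of $P$ has two out-neighbors in $A$.
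\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:pocket}
Let $(G,z)$ be a pruned rooted digraph with at least two vertices. In polynomial time, one can find an undominated cycle avoiding $z$ or a pocket.
\end{lemma}
\begin{proof}
A cycle of length two is undominated, because its vertices are on different sides. So assume that $G-z$ has no such cycle. Since $(G,z)$ is pruned, $G-z$ has a cycle $Z$, and it is drawn as a simple closed curve. The outer vertex $z$ lies strictly outside $Z$.

Suppose that some arc is drawn inside $Z$. Every vertex strictly inside $Z$ has an in-neighbor and an out-neighbor. Extending the arc in both directions, we obtain either a cycle inside $Z$ that shares at most one vertex with $Z$, or a directed path inside $Z$ between two distinct vertices of $Z$. In the latter case we close the path along $Z$. Either way we get a cycle of $G-z$ with fewer arcs inside. Repeating this, we may assume that nothing is drawn inside $Z$.

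If $Z$ is undominated, we are done. Otherwise, we define $v$, $A$ and a curve $L$ as follows. If $Z$ has a chord $(v,b)$, let $A=\{b\}$ and let $L$ be the chord. If it has no chord, then some $v\notin Z$ has two out-neighbors $a,b$ on $Z$. Let $A=\{a,b\}$ and let $L$ be the path $a,v,b$.

In both cases, $L$ runs outside $Z$ and joins two non-consecutive vertices of $Z$. Its ends divide $Z$ into two paths $Z'$ and $Z''$, each with an interior vertex. Name them so that $L\cup Z''$ bounds the unbounded face of $L\cup Z$. Let $P$ be the set of vertices strictly inside the closed curve $L\cup Z''$. It consists of the interior vertices of $Z'$ and the vertices strictly inside $L\cup Z'$.

Nothing is drawn inside $Z$, so no arc joins $P$ to an interior vertex of $Z''$. This gives (P1). The digraph $\Gin$ is drawn in the closed disk bounded by $L\cup Z'$, and (P2) follows. If (P3) fails, then $A=\{a,b\}$ and some $\tilde v\in P$ has arcs to both $a$ and $b$. As $Z$ has no chord in this case, $\tilde v$ lies strictly inside $L\cup Z'$. Replacing $v$ by $\tilde v$ makes $P$ smaller. After at most $|P|$ replacements, (P3) holds.
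\end{proof}

\begin{lemma}\label{lem:lift}
Let $(v,A,P)$ be a pocket. An undominated cycle of $\Gin$ or of $G-P$ is undominated in $G$. Moreover, in each of $\Gin$ and $G-P$, every vertex other than $v$ and $z$ has an in-neighbor.
\end{lemma}
\begin{proof}
Let $H$ be one of the two subgraphs. By (P1), a vertex outside $H$ has out-neighbors in $H$ only within $A\cup\{v\}$. Two such out-neighbors lie on the same side, so they are the two vertices of $A$. These are not both on an undominated cycle of $H$, since $v\in V(H)$. For the second statement, the vertices of $A$ have the in-neighbor $v$, and the vertices of $H$ outside $A\cup\{v\}$ keep all their in-neighbors.
\end{proof}

The next lemma is essentially Theorem~3.1 of \cite{AOV07}, together with their algorithm. Pockets give a short proof, which we include for completeness.

\begin{lemma}[\cite{AOV07}]\label{lem:aov}
A non-empty planar bipartite digraph in which every vertex has an in-neighbor has an undominated cycle, and one can be found in polynomial time.
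\end{lemma}
\begin{proof}
Add an isolated outer vertex $z$, prune, and call the result $(G,z)$. The digraph has a cycle, and it survives the pruning. Lemma~\ref{lem:pocket} gives an undominated cycle or a pocket $(v,A,P)$ with $v\ne z$. In the latter case, continue with $\Gin$ if $v$ has an in-neighbor in $P$, and with $G-P-z$ otherwise. The chosen digraph is smaller than the original one. By Lemma~\ref{lem:lift}, it satisfies the hypothesis and its undominated cycles are undominated in $G$.
\end{proof}

\subsection{Undominated Cycles Avoiding the Root}

An equilibrium set need not remain one when we cut along a pocket. The following weaker notion does survive.

\begin{definition}
A \emph{witness} for $(G,z)$ is a non-empty set $W\subseteq V(G)\setminus\{z\}$ such that every vertex of $W$ has an out-neighbor in $W$, and each side $X\in\{R,C\}$ has at least one of the following properties.
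\begin{itemize}
\item $X$ is \emph{thin}: no vertex of $X$ has two out-neighbors in $W$.
\item $X$ is \emph{thick}: every vertex of $(W\cap X)\setminus O(G)$ has at least two out-neighbors in $W\cup O(G)$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:witness}
Let $(G,z)$ have a witness $W$.
\begin{enumerate}[label=(\roman*)]
\item After pruning, $W$ is still a witness.
\item Let $(v,A,P)$ be a pocket such that $v=z$ or $v$ has no in-neighbor in $P$. Then $(G-P,z)$ and $(\Gin,v)$ are rooted digraphs, and at least one of them has a witness.
\end{enumerate}
\end{lemma}
\begin{proof}
A thin side remains thin when we pass to a subgraph and to a subset of $W$. So we only have to check the thick sides and the existence of out-neighbors.

(i) A deleted vertex $u$ is not in $W$. If $u$ is not outer, it is not counted in the definition of a thick side. If $u$ is outer, then its neighbors become outer when it is deleted, and the condition no longer applies to them.

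(ii) Both pairs are rooted by (P2), Lemma~\ref{lem:lift} and the assumption on $v$. That assumption also shows that no arc of $G[W]$ goes from $P$ to $v$.

Suppose first that $W\setminus P$ is non-empty and that no arc goes from $W\setminus P$ to $W\cap P$. Since $P$ contains no outer vertex, each vertex of $W\setminus P$ keeps in $G-P$ all its out-neighbors in $W\cup O(G)$. So $W\setminus P$ is a witness for $(G-P,z)$.

From now on, suppose that $W\subseteq P$ or that some arc goes from $W\setminus P$ to $W\cap P$. In particular, $W\cap P\ne\emptyset$. Define
\[
W'=\begin{cases}W\cap(P\cup A)&\text{if the side of $v$ is thin,}\\ W\cap P&\text{otherwise.}\end{cases}
\]
We show that $W'$ is a witness for $(\Gin,v)$. A vertex of $W'$ that is not outer in $\Gin$ lies in $P$, and so it is not outer in $G$. Each of its out-neighbors in $W\cup O(G)$ lies in $W\cap P$ or in $A\cup\{v\}\subseteq O(\Gin)$. Hence thick sides remain thick. It remains to find an out-neighbor in $W'$ for each $u\in W'$.

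Let the side of $v$ be thin. If $u\in P$, then its out-neighbors in $W$ lie in $P\cup A$, and thus in $W'$. If $u\in A$, then $u$ is the only out-neighbor of $v$ in $W$, and so $W\cap A=\{u\}$. As $W\not\subseteq P$, some arc goes from $W\setminus P$ to $W\cap P$. Its tail lies in $A\cup\{v\}$ and cannot be $v$, so it is $u$.

Now let the side of $v$ be not thin, and hence thick. Then $u\in P$. If $u$ is on the side of $v$, it has two out-neighbors in $W\cup O(G)$. They lie in $P\cup A$, and by (P3) one of them lies in $P$. It is not outer in $G$, so it belongs to $W'$. If $u$ is on the other side, then it has no out-neighbor in $A$, and its out-neighbors in $W$ differ from $v$. So they belong to $W'$.
\end{proof}

\begin{lemma}\label{lem:search}
There is a polynomial-time algorithm that, given a rooted digraph $(G,z)$, either returns an undominated cycle avoiding $z$ or fails. It does not fail if $(G,z)$ has a witness.
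\end{lemma}
\begin{proof}
The algorithm proceeds as follows.
\begin{enumerate}
\item Prune $(G,z)$. If only $z$ remains, fail.
\item Apply Lemma~\ref{lem:pocket}. If it gives a cycle, return it. Otherwise let $(v,A,P)$ be the pocket.
\item If $v\ne z$ and $v$ has an in-neighbor in $P$, apply Lemma~\ref{lem:aov} to $\Gin$ and return the cycle.
\item Otherwise, run the algorithm on $(G-P,z)$ and on $(\Gin,v)$. Return a cycle if either call does, and fail if both fail.
\end{enumerate}
In Step~3, $\Gin$ does not contain $z$, and each of its vertices has an in-neighbor. In Step~4, a cycle of $\Gin-v$ avoids $z$ by (P2). By Lemma~\ref{lem:lift}, every returned cycle is undominated in $G$. By Lemma~\ref{lem:witness} and induction, the algorithm does not fail when there is a witness.

If Step~4 is reached with $n$ vertices, then $n\ge4$. The two subproblems have sizes $n_1,n_2<n$ with $n_1+n_2\le n+3$. By induction, Step~4 is executed at most $\max\{0,2n-7\}$ times in total, so the running time is polynomial.
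\end{proof}

\subsection{From Games to Rooted Digraphs}

\begin{proof}[Proof of Lemma~\ref{lem:easy}]
If no payoff equals $\lambda$, the game is win-lose and \cite{AOV07} applies. So let $(x,y)$ be the only arc of weight $\lambda$, with $x\in C$ and $y\in R$. We first test all pairs of pure strategies. From now on, assume that there is no pure Nash equilibrium.

Call an arc \emph{heaviest} if no arc with the same head has larger weight. Its tail is then a best response to its head. Every arc whose head is not $y$ is heaviest. A \emph{source} is a vertex with no in-neighbor, and every strategy of the opposite side is a best response to it. As there is no pure equilibrium, no heaviest arc leaves a source. In particular, a source has no out-neighbor except possibly $y$.

Let $S$ be any equilibrium set. We establish two properties of $S$.

\smallskip
\emph{Both values of $S$ are positive.} Suppose that the value of one side is zero. Then the vertices of $S$ on the other side are sources. Let $v$ be one of them. If $\sigma_S(v)=0$, then both values are zero and $S$ contains a source on each side. These two form a pure equilibrium. If $\sigma_S(v)>0$, then $y\in S$ and $\sigma_S(v)=w(v,y)$. A heaviest arc $(v',y)$ gives $\sigma_S(v')>\sigma_S(v)$, which contradicts \eqref{eq:eq}.

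\smallskip
\emph{$S$ does not contain both $x$ and $y$.} Suppose that it does. Then $\beta=\sigma_S(x)$ is not an integer, while $\sigma_S(c)$ is an integer for every other column $c$. So $S\cap C=\{x\}$. Since $\alpha>0$, every row of $S$ has an arc to $x$, and this arc is heaviest. If $x$ has an out-neighbor $r\ne y$ in $S$, then $\{r,x\}$ is a pure equilibrium. Otherwise $\beta=\lambda$, and $w(c,y)\le\sigma_S(c)\le\lambda$ for every column $c$. Then $\{y,x\}$ is a pure equilibrium. Both cases are contradictions.

\smallskip
Let $T=\{y\}$ if $\lambda>1$, and $T=\{x,y\}$ if $\lambda<1$. For $z\in T$, let $G_z$ be obtained from $G$ by deleting all its sources other than $z$, and draw $G_z$ so that $z$ is outer. Every vertex of $G_z$ other than $z$ keeps the tails of its heaviest in-arcs, so $(G_z,z)$ is rooted. We run the algorithm of Lemma~\ref{lem:search} on $(G_z,z)$ for each $z\in T$.

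Suppose that one of the runs returns a cycle $Z$. The deleted vertices have out-degree at most one, so $Z$ is undominated in $G$. If $z=y$, then all arcs with head on $Z$ have weight $1$. If $z=x$, then all weights are at most $1$ and the arcs of $Z$ have weight $1$. In both cases, the vertices of $Z$ form an equilibrium set with values $(1,1)$.

Conversely, suppose that an equilibrium set $S$ exists. If $\lambda>1$, let $z=y$. If $\lambda<1$, choose $z\in T\setminus S$, which is possible by the second property. We claim that $W=(S\cap V(G_z))\setminus\{z\}$ is a witness for $(G_z,z)$.

All arcs of $G[S]$ have weight $1$. So $\alpha$ and $\beta$ are positive integers, each row of $S$ has exactly $\alpha$ out-neighbors in $S$, and each column of $S$ has exactly $\beta$. These out-neighbors are not sources, so they lie in $W\cup\{z\}$. If $z\in S$, then $z$ is the row $y$ and $\beta\ge\sigma_S(x)\ge\lambda>1$. Thus, in every case, each vertex of $S$ has an out-neighbor in $W$. In particular, $W\ne\emptyset$.

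A side whose value is at least two is thick, because $z$ is outer. A side whose value is one is thin, because any two arcs have total weight greater than one. Hence $W$ is a witness, and the run for $z$ returns a cycle. So if all runs fail, the game has no uniform Nash equilibrium.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

We use dynamic programming over planar separators. To avoid a logarithmic loss in the exponent, we use the separator theorem of Djidjev \cite{Dji00}. It states that, given a planar graph with vertex set $U$ and non-negative vertex costs $\kappa$, one can find in polynomial time a partition $U=U_1\sqcup X\sqcup U_2$ with no edge between $U_1$ and $U_2$, such that $|U_1|,|U_2|\le 2|U|/3$ and
\[
\sum_{v\in X}\kappa(v)=O\Bigl(\sqrt{\textstyle\sum_{v\in U}\kappa(v)^2}\Bigr).
\]

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $d(v)$ be the out-degree of $v$ in $G$. As $S$ varies, $\sigma_S(v)$ takes at most $(d(v)+1)^\rho$ values, and we can list them. So there are polynomially many candidates for $(\alpha,\beta)$, and we try each of them.

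Put $\kappa(v)=\lceil\log_2(2(d(v)+1)^\rho)\rceil$. Since $\rho$ is fixed, $\kappa(v)^2=O(\sqrt{d(v)+1})$. Planarity gives $\sum_v(d(v)+1)=O(N)$. By the Cauchy--Schwarz inequality,
\[
\sum_{v\in U}\kappa(v)^2=O\bigl(\sqrt{|U|\,N}\bigr)\qquad\text{for every } U\subseteq V(G).
\]
Apply the separator theorem recursively, starting with $U=V(G)$ and stopping at empty sets. At depth $i$ we have $|U|\le(2/3)^iN$, so the separator has cost $O((2/3)^{i/4}\sqrt N)$. For a node $U$ of the recursion, let $Y$ be the union of the separators of its proper ancestors. Then all neighbors of $U$ lie in $U\cup Y$, and $Y$ has total cost $O(\sqrt N)$.

Consider the sets $S\subseteq U\cup Y$ that satisfy \eqref{eq:eq} at every vertex of $U$. The \emph{record} of such a set consists of $S\cap Y$, the numbers $\sigma_{S\cap U}(v)$ for $v\in Y$, and two bits that say whether $S\cap U$ meets $R$ and whether it meets $C$. There are at most $4\prod_{v\in Y}2^{\kappa(v)}=2^{O(\sqrt N)}$ possible records. We compute those that occur, from the leaves up.

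This is immediate for $U=\emptyset$. For $U=U_1\sqcup X\sqcup U_2$, consider every pair of records of the two children that agree on $S\cap(X\cup Y)$. No arc joins $U_1$ and $U_2$, so the union of any two sets with these records satisfies \eqref{eq:eq} on $U_1\cup U_2$. For $v\in X$, the pair determines
\[
\sigma_S(v)=\sigma_{S\cap U_1}(v)+\sigma_{S\cap U_2}(v)+\sigma_{S\cap(X\cup Y)}(v),
\]
so we can test \eqref{eq:eq} on $X$. If the test succeeds, the pair determines a record for $U$, and every record for $U$ arises in this way.

An equilibrium set with values $(\alpha,\beta)$ exists if and only if the root has a record with both bits set. The recursion has polynomially many nodes, and each of them handles $2^{O(\sqrt N)}$ pairs of records.
\end{proof}

\end{document}
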